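# A Sharp Noise Threshold for Solving Zero-Sum Mean-Field Team Games with Pairwise Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite-population limit turns a zero-sum game between two large teams into a deterministic game between two coordinators. This work asks whether that game can be solved in time polynomial in the horizon. We consider time-varying, pairwise-coupled dynamics with linear rewards, a fixed number $d$ of states per team, and a fixed population ratio. At every step, each agent's state is resampled uniformly with probability $\eta$. We prove that there is a critical noise level $\eta_c$. For $\eta\ge\eta_c$, the lower and upper values can be computed to additive error $\epsilon$ in time polynomial in the input size and $1/\epsilon$, and polynomially many agents suffice to secure them approximately. For $\eta<\eta_c$, approximation within a small constant is PSPACE-complete, and exponentially many agents may be needed. With two states per team, $\eta_c=(3-\sqrt7)/2$ for every population ratio. As $d$ grows, $\eta_c$ tends to $1/2$.

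## 1 Introduction

Games between large teams of cooperating agents describe contests between swarms, fleets and other populations. Guan, Afshari and Tsiotras [2023] approximate such a game by one between two coordinators, each of whom steers the state distribution of a team. The number of agents disappears from the problem, and they solve examples with two states per team by dynamic programming on a grid. We ask whether this reduced game remains tractable when the state spaces are fixed and the horizon $T$ grows.

Two difficulties stand in the way.

1. The Lipschitz bound on the value in [Guan et al., 2023, Theorem 3] grows at least like $2^T$. This bound sets both the mesh of the grid and the population needed for an accurate approximation.
2. The noise of individual agents averages out in the limit. It damps perturbations of the mean-fields, but interactions amplify them, and it is not clear which effect prevails.

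### 1.1 Main Contributions

We answer the question for the pairwise state-coupled model of Guan et al. [2023], with $d$ states per team, population ratio $\rho$, linear rewards, and time-varying kernels given in binary. A single number $\eta_c(d,\rho)$ separates the following worst-case behaviors. The *shortfall* is the amount by which the coordinator's strategy, used in the $N$-agent game, can miss the coordinator's value.

| Noise level | Sensitivity after $T$ steps | Approximating the value | Shortfall |
|---|---|---|---|
| $\eta>\eta_c$ | decays exponentially | polynomial time | $O(T/\sqrt N)$ |
| $\eta=\eta_c$ | bounded | polynomial time | $O(T^2/\sqrt N)$ |
| $\eta<\eta_c$ | grows exponentially | PSPACE-complete | $\Omega(1)$ for $N\le e^{cT}$ |

We also determine the threshold for $d=2$ and its limit as $d\to\infty$. In particular, two-state games are tractable when every pairwise transition probability is at least $(3-\sqrt7)/4\approx0.0886$. No smaller bound suffices unless $\mathrm P=\mathrm{PSPACE}$.

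The main obstacle to proving hardness is that two-state teams store only two real numbers, and their convex reachable sets offer no discrete choices. We overcome it by encoding a quantified formula in the lengths of the winning intervals of a one-dimensional game.

### 1.2 Related Work

**Mean-field team games.** The model and its dynamic program are due to Guan et al. [2023], who derive the pairwise coupling from Huang et al. [2006]. Jeloka et al. [2025] develop learning methods because discretization scales poorly with the number of states. Our hardness result already holds with two states. For non-cooperative mean-field games, Yardim et al. [2024] prove PPAD-completeness results and show that the required population can be exponential in the horizon. Here we identify the noise level at which such growth begins.

**Complexity of teams and populations.** Decentralized control is NEXP-complete [Bernstein et al., 2002]. Recent work treats zero-sum games between teams of explicitly listed players [Anagnostides et al., 2026; Bernasconi et al., 2026]. Arora et al. [1994] show that simulating pairwise population dynamics with exponentially many types is PSPACE-complete. Braverman et al. [2012] study how noise in the macroscopic state removes intractability, whereas our macroscopic dynamics are deterministic. Our dichotomy resembles the one for the hard-core model [Weitz, 2006; Sly, 2010]. We know of no earlier complexity classification of the coordinator game.

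**Noisy gates.** A two-state population acts like a bundle of wires in von Neumann's [1956] multiplexing. The constant $(3-\sqrt7)/4$ is the threshold of Evans and Pippenger [1998] for formulas of noisy NAND gates; see also Makur et al. [2020]. Unger [2008] extended their impossibility result to all two-input gates using a weight function. We borrow both the NAND instability and the weight-function method. Our weight is concave, so the estimate extends to the mixtures of gates that kernels and policies produce.

### 1.3 Road Map

1. Section 2 states the model.
2. Section 3 establishes and locates the threshold for sensitivity.
3. Section 4 gives a hard scalar game that can be simulated below the threshold.
4. Section 5 derives the complexity dichotomy and the finite-population bounds.

### 1.4 Notations

We write $[d]=\{1,\dots,d\}$, $\theta=1-\eta$ and $\underline\rho=\min\{\rho,1-\rho\}$. Pairs of vectors carry the norm $\|(\mu,\nu)\|=\frac12\max\{\|\mu\|_1,\|\nu\|_1\}$. Unless stated otherwise, constants depend only on $d$, $\rho$ and $\eta$.

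## 2 Problem Formulation

Fix $d\ge2$ and a rational $\rho\in(0,1)$. The Blue team has $N_1=\rho N$ agents and the Red team has $N_2=N-N_1$. Their state spaces $\mathcal X$ and $\mathcal Y$ are disjoint copies of $[d]$, and their action spaces $\mathcal U$ and $\mathcal V$ are finite.

### 2.1 Dynamics

Let $\omega=(\mu,\nu)$ be the pair of state distributions. A uniformly chosen partner has a state $w\in\mathcal X\cup\mathcal Y$ with law $m=(\rho\mu,(1-\rho)\nu)$. A Blue agent in state $x$ who takes action $u$ moves to $x'$ with probability $\sum_w m(w)f_t(x'|x,u,w)$, where $f_t$ is a stochastic kernel. Red agents use a kernel $g_t$ in the same way. Given the states and actions, agents move independently.

**Definition 1.** A kernel is *$\eta$-noisy* if all its entries are at least $\eta/d$. A game is $\eta$-noisy if all its kernels are.

Equivalently, an agent follows an arbitrary kernel with probability $\theta$ and is otherwise resampled uniformly.

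### 2.2 Reward Structure

Blue maximizes and Red minimizes $\sum_{t=0}^T r_t(\omega_t)$, where $r_t(\omega)=\sum_w m(w)\bar r_t(w)$ and $|\bar r_t(w)|\le1$. Each $r_t$ is $2$-Lipschitz.

### 2.3 Optimization Problem

In the infinite-population game, the coordinators choose local policies $\pi_t(u|x)$ and $\sigma_t(v|y)$. The Blue mean-field evolves by

$$\mu_{t+1}(x')=\sum_{x,u,w}\mu_t(x)\,\pi_t(u|x)\,m_t(w)\,f_t(x'|x,u,w),\tag{1}$$

and the Red mean-field evolves likewise. The lower value is defined by

$$\underline J_T=r_T,\qquad \underline J_t(\omega_t)=r_t(\omega_t)+\max_{\pi_t}\min_{\sigma_t}\underline J_{t+1}(\omega_{t+1}).\tag{2}$$

Exchanging the maximum and minimum gives the upper value $\bar J_t$. An instance lists $\omega_0$ and the tables $f_t,g_t,\bar r_t$ for every $t$, as rational numbers in binary. The task is to approximate $\underline J=\underline J_0(\omega_0)$ and $\bar J=\bar J_0(\omega_0)$.

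In the $N$-agent game, each agent observes its own state and both empirical distributions, and randomizes independently. Let all Blue agents apply a maximizer in (2) at the current empirical distributions. The *shortfall* is $\underline J$ minus the infimum of Blue's expected reward over all Red team strategies, identical or not.

## 3 Sensitivity of the Mean-Field Dynamics

A *noisy map* is an update $\omega\mapsto\omega'$ of the form (1) whose kernels $f(x'|x,w)$ and $g(y'|y,w)$ are $\eta$-noisy and do not depend on actions. Fixing the two local policies in an $\eta$-noisy game gives a noisy map.

**Definition 2.** The *sensitivity* $S_T=S_T(\eta)$ is the largest Lipschitz constant of a composition of $T$ noisy maps. We set $S_0=1$ and $L_T=2\sum_{t=0}^TS_t$.

A perturbation of $\omega$ of size $\epsilon$ changes $\mu\otimes m$ and $\nu\otimes m$ by at most $2\epsilon$ in total variation. An $\eta$-noisy kernel contracts total variation by the factor $\theta$. Hence

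$$S_T\le(2\theta)^T.\tag{3}$$

**Lemma 1.** *The functions $\underline J_t$ and $\bar J_t$ are $L_T$-Lipschitz.*

*Proof.* Unrolling (2) expresses the value as nested maxima and minima of the total reward over $\pi_t,\sigma_t,\dots,\pi_{T-1},\sigma_{T-1}$. For fixed policies, that reward is $L_T$-Lipschitz in $\omega_t$. Maxima and minima over fixed sets preserve the bound. ∎

### 3.1 Registers and Amplifiers

We call $a=\mu(1)-1/d$ and $b=\nu(1)-1/d$ the *registers*. Put $\xi(x)=\mathbf 1_{x=1}-1/d$ on both state spaces, and

$$\zeta_a(w)=\mathbf 1_{w\in\mathcal X}\,\xi(w)/\rho,\qquad \zeta_b(w)=\mathbf 1_{w\in\mathcal Y}\,\xi(w)/(1-\rho).$$

Under $m$, these functions have means $a$ and $b$. If $|\varphi|\le\theta/d$, the kernel

$$f(x'|x,u,w)=\frac1d+(\mathbf 1_{x'=1}-\mathbf 1_{x'=2})\,\varphi(x,u,w)\tag{4}$$

is $\eta$-noisy, and the next value of $a$ is the mean of $\varphi$. The same construction applies to Red.

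**Definition 3.** An *amplifier* is a finite sequence of noisy maps with rational kernels that, from every $\omega$, changes the register $a$ to $A(a)$, where $A$ is a polynomial with $A(0)=0$ and $A'(0)=2$.

The next lemma shows that unbounded sensitivity can be made to repeat periodically. It is analogous to a property of irreducible families of matrices [Berger and Wang, 1992].

**Lemma 2.** *If $\eta>0$ and $\sup_TS_T(\eta)=\infty$, then there is an amplifier whose kernel entries all exceed $\eta/d$.*

**Lemma 3.** *If $\eta'<\eta$, then $S_T(\eta')\ge(1+\chi)^TS_T(\eta)$, where $\chi=\underline\rho(\eta-\eta')/(2d^2)$.*

Both lemmas are proved in Appendix A.

### 3.2 The Critical Noise Level

**Theorem 1.** *There is $\eta_c=\eta_c(d,\rho)\in(0,\frac12]$ such that, for each $\eta\in[0,1]$ and suitable constants $C,c>0$:*

1. *if $\eta>\eta_c$, then $S_T\le Ce^{-cT}$;*
2. *if $\eta=\eta_c$, then $S_T\le C$;*
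3. *if $\eta<\eta_c$, then an amplifier exists and $S_T\ge e^{cT}/C$.*

*Proof.* Call $\eta$ *unstable* if $S_T(\eta)$ is unbounded. Lowering $\eta$ preserves instability, and no $\eta\ge\frac12$ is unstable by (3).

Consider the NAND rule. Before resampling, an agent moves to state $2$ if it and its partner are both in state $1$, and to state $1$ otherwise. When $\mu=\nu$, the mass $p=\mu(1)$ evolves by $p\mapsto\eta/d+\theta(1-p^2)$. The fixed point is repelling exactly when it exceeds $1/(2\theta)$, that is, when

$$4\theta(\theta+\eta/d)>3.\tag{5}$$

Thus all small $\eta$ are unstable.

An amplifier of length $k$ gives $S_{jk}\ge2^j$. Since $S_{T+1}\le2S_T$, this implies exponential growth along all $T$. The amplifier of Lemma 2 remains admissible when $\eta$ increases slightly. The unstable levels therefore form an interval $[0,\eta_c)$, which proves parts 2 and 3. Part 1 follows from part 2 and Lemma 3 with $\eta'=\eta_c$. ∎

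**Theorem 2.** *For every $\rho$,*

$$\eta_c(2,\rho)=\frac{3-\sqrt7}{2}\qquad\text{and}\qquad\lim_{d\to\infty}\eta_c(d,\rho)=\frac12 .$$

*For $d=2$ and $\eta\ge\eta_c$, we have $S_T\le12\left(\frac{1-\eta}{1-\eta_c}\right)^T$.*

*Proof.* For $d=2$, condition (5) reads $2\theta^2+2\theta>3$, or equivalently $\eta<(3-\sqrt7)/2$. Appendix A.3 proves the stated bound at all remaining noise levels. Appendix A.4 proves the limit. ∎

## 4 Scalar Games Between Coordinators

**Definition 4.** A *scalar game* is a list of instructions acting on a real number $z$, initially $0$. Each instruction is of one of two kinds:

- an update $z\leftarrow P(z)$, where $P$ is a rational polynomial of degree at most four;
- a move $z\leftarrow z+\Delta s$ of rational radius $\Delta\in(0,1]$, where a specified team observes the past and chooses $s\in[-1,1]$.

Every play must remain in $[-1,1]$. The payoff to Blue is the final $z$, and $V$ denotes the value.

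**Proposition 1.** *Given a scalar game and a rational $\gamma\in(0,1)$ in binary, it is PSPACE-hard to distinguish $V\ge\gamma$ from $V\le-\gamma$.*

*Proof.* See Appendix B. ∎

Below the threshold, the mean-fields can execute a scalar game at a very small scale and then enlarge the outcome. The next two results are proved in Appendix C.

**Lemma 4.** *Let $\eta<\eta_c$. There are $a_*\in(0,\theta/d]$ and a fixed block of noisy maps with rational kernels with the following property. If $0<|a|\le a_*$, then any $j\ge\log_{4/3}(a_*/|a|)$ repetitions of the block produce a register of the same sign and of magnitude at least $a_*/2$.*

**Proposition 2.** *Let $\eta<\eta_c$ and $c_*=\rho a_*/2$. From a scalar game and $\gamma$, one can construct in polynomial time an $\eta$-noisy game with two actions per team, only a terminal reward, and $\underline J=\bar J$. Its value is at least $c_*$ if $V\ge\gamma$, and at most $-c_*$ if $V\le-\gamma$.*

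## 5 Main Results

### 5.1 Computational Complexity

**Theorem 3.** *Fix $d$, $\rho$ and $\eta$, and consider the $\eta$-noisy games of Section 2.*

1. *If $\eta\ge\eta_c$, then $\underline J$ and $\bar J$ can be computed to additive error $\epsilon$ in time polynomial in the input size and $1/\epsilon$.*
2. *If $\eta<\eta_c$, then distinguishing $\underline J\ge c_*$ from $\underline J\le-c_*$ is PSPACE-complete. Hardness holds even with two actions per team, only a terminal reward, and $\underline J=\bar J$.*

*Proof.* Fix an integer $M$. A *grid state* is a pair of distributions whose entries are multiples of $1/M$. A *grid policy* has such entries and uses at most $d$ actions in each state. There are at most $(M+1)^{2d}$ grid states and $(|\mathcal U|(M+1))^{d^2}$ Blue grid policies, with a similar bound for Red.

At a given $\omega$, Carathéodory's theorem shows that every reachable mean-field is attained using at most $d$ actions in each state. It is therefore within $d/M$ of a mean-field attained by a grid policy.

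Evaluate (2) using only grid policies, rounding every state to the grid. By Lemma 1, the two restrictions and the rounding each contribute an error of at most $dL_T/M$ per step. Including the initial rounding, the total error is at most

$$(3T+1)\,dL_T/M.$$

If $\eta\ge\eta_c$, then $L_T=O(T)$ by Theorem 1. Dynamic programming with $M=O(T^2/\epsilon)$ proves part 1. The upper value is treated identically.

For any $\eta$, (3) gives $L_T\le2^{T+2}$, so $\log M=O(T)$ suffices for constant error. Depth-first evaluation of the same recursion then uses polynomial space. Propositions 1 and 2 give hardness. ∎

### 5.2 Performance Guarantees

**Theorem 4.** *The shortfall of every $\eta$-noisy game is $O(T/\sqrt N)$ if $\eta>\eta_c$, and $O(T^2/\sqrt N)$ if $\eta=\eta_c$. If $\eta<\eta_c$, there is $c>0$ such that, for every large $T$ and every $N\le e^{cT}$ with $\rho N$ an integer, some $\eta$-noisy game of horizon $T$ has shortfall at least $c$.*

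*Proof.* The upper bounds follow the argument of [Guan et al., 2023, Lemmas 3 and 5], with Lemma 1 supplying the Lipschitz constant. Let $\hat\omega_t$ denote the empirical distributions, and condition on the past up to time $t$. The next states are independent, so the variances of the entries of team $i$'s next empirical distribution sum to at most $1/N_i$. By Cauchy–Schwarz,

$$\mathbb E\,\|\hat\omega_{t+1}-\mathbb E\hat\omega_{t+1}\|\le\sqrt{d/(\underline\rho N)}.$$

The Blue component of $\mathbb E\hat\omega_{t+1}$ is the one selected in (2). The Red component is reachable, as one sees by averaging the action laws of the Red agents in each state. Hence

$$r_t(\hat\omega_t)+\mathbb E\,\underline J_{t+1}(\hat\omega_{t+1})\ge\underline J_t(\hat\omega_t)-L_T\sqrt{d/(\underline\rho N)}.$$

Sum over $t$. Theorem 1 gives $L_T=O(1)$ above the threshold and $L_T=O(T)$ at it.

Now let $\eta<\eta_c$, and let $k$ be the length of the block in Lemma 4. Put $j=\lfloor(T-1)/k\rfloor$ and $\epsilon=a_*(3/4)^j$. Consider two uncontrolled games with terminal reward $\rho a$. After some padding steps, each uses (4) to set $a=\pm\epsilon$ and then runs the block $j$ times. Their coordinator values satisfy $J^+\ge c_*$ and $J^-\le-c_*$.

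The games differ in one step, by $2\epsilon$ in total variation for each Blue agent. Their $N$-agent rewards thus satisfy $|J^{N,+}-J^{N,-}|\le4N\epsilon$, and

$$(J^+-J^{N,+})+(J^{N,-}-J^-)\ge2c_*-4N\epsilon .$$

If $N\le c_*/(4\epsilon)$, then either the first game, or the second with its reward negated, has shortfall at least $c_*/2$. ∎

## 6 Numerical Example

Numerical Example 1 of Guan et al. [2023] has two states per team and pairwise-coupled dynamics. Add resampling with probability $\eta=0.2$. Theorem 2 gives $S_T\le12\,(0.9722\ldots)^T$, so $L_T<864$ for every horizon and all rewards of Section 2.2. The same bound holds for every $0.2$-noisy two-state game.

For the NAND rule, the slope at the fixed point has magnitude $\sqrt{1+2\theta+2\theta^2}-1$. This is about $0.970$ at $\eta=0.2$ and $1.036$ at $\eta=0.15$. By Theorem 3, the latter expansion already makes the class of $0.15$-noisy two-state games PSPACE-hard.

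## 7 Conclusion

For pairwise-coupled team games with fixed state spaces, one noise level governs the sensitivity of the dynamics, the complexity of the coordinator game, and the population needed to realize its value. Its exact value for $d\ge3$ remains open. Our reduction uses time-varying kernels with polynomially many bits, and it does not settle the complexity of time-invariant games.

## Appendix A. Proof of the Sensitivity Results

For noisy maps $\Phi_1,\dots,\Phi_T$, an *orbit* consists of states $\omega_t=\Phi_t(\omega_{t-1})$ and tangent vectors $v_t=D\Phi_t(\omega_{t-1})v_{t-1}$, with $\|v_0\|=1$. The domain is compact and convex, so $S_T$ is the maximum of $\|v_T\|$ over orbits.

Write $v_t=(\dot\mu_t,\dot\nu_t)$ and $\dot m_t=(\rho\dot\mu_t,(1-\rho)\dot\nu_t)$. Both components of $v_t$ sum to zero, so its entries have magnitude at most $\|v_t\|$. Moreover,

$$\|v_{t+1}\|\le2\|v_t\|,\qquad |\dot m_t(w_t)|\ge\underline\rho\,\|v_t\|/d\quad\text{for some state }w_t.\tag{6}$$

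### A.1 Proof of Lemma 2

By (3), $\theta>\frac12$. Take an orbit with $\|v_T\|\ge M$, where $M>4$ is chosen below. In particular, $T\ge3$.

The entries of $\omega_1$ are at least $\eta/d$. Thus the ratios $\dot\mu_1/\mu_1$, $\dot\nu_1/\nu_1$ and $\dot m_1/m_1$ have magnitude at most $2d/\eta$. If $f$ is the Blue kernel of $\Phi_2$, then

$$\mu_2(x')-\frac\eta d=\sum_{x,w}\mu_1(x)m_1(w)\Big(f(x'|x,w)-\frac\eta d\Big).$$

All terms are nonnegative. Differentiation gives $|\dot\mu_2(x')|\le(4d/\eta)(\mu_2(x')-\eta/d)$, and likewise for Red.

Put $s_0=\rho\eta/(4d)$. Let an agent with partner $w$ draw its next state from its team's component of

$$\omega_2+s_0\,\zeta_a(w)\,v_2.\tag{7}$$

The preceding bound shows that these kernels are $\eta$-noisy. They send every state with register $a$ to $\omega_2+s_0av_2$.

Follow this step by $\Phi_3,\dots,\Phi_T$. The resulting mass $m(w_T)$ is a polynomial $Q(a)$, and (6) gives $|Q'(0)|\ge s_0\underline\rho M/d$. Choose $M$ so that $|Q'(0)|>4d/\theta$.

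Mix all these kernels slightly with the uniform kernel and approximate them by rational kernels, keeping the first step affine in $\zeta_a(w)$ as in (7). We can arrange that all entries exceed $\eta/d$ and that the new polynomial $Q$ still satisfies $|Q'(0)|>4d/\theta$.

Finally, apply (4) with

$$\varphi(w)=2\big(\mathbf 1_{w=w_T}-Q(0)\big)/Q'(0),$$

and give Red the uniform kernel. Here $\varphi$ is rational and $|\varphi|<\theta/d$. The final register is $A(a)=2(Q(a)-Q(0))/Q'(0)$, as required. ∎

### A.2 Proof of Lemma 3

Assume $S_T(\eta)>0$ and take an orbit attaining it. To the Blue kernel of $\Phi_{t+1}$, add

$$\chi\,\big(\mathbf 1_{w=w_t}-m_t(w_t)\big)\,\frac{\dot\mu_{t+1}(x')}{\dot m_t(w_t)},$$

and modify the Red kernel in the same way using $\dot\nu_{t+1}$. Row sums are unchanged. By (6), each entry changes by at most $2\chi d/\underline\rho=(\eta-\eta')/d$, so the new kernels are $\eta'$-noisy.

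The new map still sends $\omega_t$ to $\omega_{t+1}$, and its derivative sends $v_t$ to $(1+\chi)v_{t+1}$. Composing the $T$ maps proves the claim. ∎

### A.3 Two States per Team

First let $\eta=(3-\sqrt7)/2$, so that $\theta^2-\frac12=\eta$. Define

$$\beta=\frac{\eta^2}{2\theta^2}\approx0.0232,\qquad s(p)=p(1-p)+\beta .$$

**Lemma 5.** *Let $G:[0,1]^2\to[\eta/2,1-\eta/2]$ be affine in each variable. Then*

$$|\partial_pG|\,s(p)+|\partial_qG|\,s(q)\le s(G(p,q)).\tag{8}$$

*Proof.* The left side is convex in the four corner values of $G$, and the right side is concave. We may therefore assume that each corner value is $\eta/2$ or $1-\eta/2$. The inequality is unchanged by exchanging the inputs or by complementing an input or the output. Constant $G$ is trivial, which leaves three cases.

*Copy: $G=\eta/2+\theta p$.* The point $G$ is at least as close to $\frac12$ as $p$ is. Thus $\theta s(p)\le s(G)$.

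*Parity: $G=\frac12+\frac\theta2(2p-1)(2q-1)$.* Put $x=|2p-1|$, $y=|2q-1|$ and $B=1+4\beta$. Four times the left side of (8) is

$$\theta(x+y)(B-xy)\le\theta(1+xy)(B-xy)\le\theta B+4\theta\beta-\theta^2x^2y^2.$$

Since $4\theta\beta=2\eta^2/\theta\le\eta B$, this is at most $B-\theta^2x^2y^2=4s(G)$.

*Conjunction: $G=\eta/2+\theta pq$.* With $z=\sqrt{pq}$, the left side equals

$$\theta\big(2z^2+(\beta-z^2)(p+q)\big).$$

If $z^2\le\beta$, this is at most $2\theta\beta<0.04$, whereas $s(G)\ge s(\eta/2)>0.1$. Otherwise, $p+q\ge2z$ bounds it by $2\theta z\,s(z)$. Expansion gives the identity

$$s\Big(\frac\eta2+\theta z^2\Big)-2\theta z\,s(z)=\Big(z-\frac1{2\theta}\Big)^2\Big(\theta z(1-\theta z)+\eta^2+\frac14\Big)+\frac{\eta^2-(\theta^2-\frac12)^2}{4\theta^2}.$$

The first term on the right is nonnegative, and the second is zero. ∎

Write $p=\mu(1)$ and $q=\nu(1)$. A noisy map has the form

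$$p'=\rho\,G_1(p,p)+(1-\rho)\,G_2(p,q),$$

with $G_1,G_2$ as in Lemma 5, and similarly for $q'$. If $|\dot p|\le s(p)$ and $|\dot q|\le s(q)$, then (8) and the concavity of $s$ give $|\dot p'|\le s(p')$ and $|\dot q'|\le s(q')$. Hence the weighted norm $\max\{|\dot p|/s(p),|\dot q|/s(q)\}$ never increases along an orbit. It follows that

$$S_T\le\frac{\max s}{\min s}=1+\frac1{4\beta}<12.$$

A map with a larger noise level $\eta_1$ is an $\eta$-noisy map followed by a contraction toward $(\frac12,\frac12)$ with ratio $(1-\eta_1)/(1-\eta)$. This contraction multiplies tangent vectors by that ratio and does not decrease $s$. The bound in Theorem 2 follows. ∎

### A.4 Many States per Team

Fix $\eta<\frac12$. We show that $\eta$ is unstable for all large $d$, using the majority estimator familiar from broadcasting on trees [Evans et al., 2000]. Take $\mu=\nu$, and give both teams the same kernels, which ignore the partner's team.

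Fix $k$. Label $2^{k+1}+1$ states by the integers in $[-2^k,2^k]$, and label all other states $0$. Consider a cycle of $k+1$ steps, each followed by resampling with probability $\eta$:

- In the first step, an agent replaces its label by its sign, using a fair coin at $0$.
- In each later step, it adds its partner's label, clipping the result to $[-2^k,2^k]$.

Let $y$ be the mean sign of a label, with $\operatorname{sgn}0=0$. A cycle changes $y$ to $B_d(y)$, an odd polynomial of degree at most $2^k$.

As $d\to\infty$, a resampled label is $0$ with probability tending to one. The coefficients of $B_d$ therefore converge to those of

$$B(y)=\mathbb E\operatorname{sgn}(e_1+\dots+e_{Z_k}).$$

Here the $e_i$ are independent signs with mean $y$. The independent variable $Z_k$ counts the root-to-leaf paths that survive in a binary tree of depth $k$ when each vertex is kept with probability $\theta$.

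Differentiating the product law of the signs gives $B'(0)=\mathbb E|e_1+\dots+e_{Z_k}|$, now with fair signs. Since $2\theta>1$, the branching process is supercritical, and $Z_k\to\infty$ with positive probability. Thus $B'(0)>2$ for some $k$. For all large $d$, the fixed point $0$ of $B_d$ is repelling, so $\eta<\eta_c(d,\rho)\le\frac12$. ∎

## Appendix B. Proof of Proposition 1

### B.1 Quantified Subset Sum

We reduce from sentences of the form

$$\mathsf Q_1e_1\cdots\mathsf Q_ne_n\in\{-1,1\}:\quad\sum_{i=1}^ne_iq_i=q_0,\tag{9}$$

where each $\mathsf Q_i$ is $\exists$ or $\forall$, the $q_i$ are multiples of $1/K$ for an integer $K$, and $\sum_{i=0}^n|q_i|\le\frac12$. This is a form of quantified subset sum [Travers, 2006]. We recall why it is PSPACE-hard.

Start from a quantified 3-CNF formula [Stockmeyer and Meyer, 1973]. Give each clause two new bits, quantified existentially and last. The clause holds exactly when these bits and its true literals can be made to total $3$. Each total is at most $5$, so weighting clause $j$ by $6^j$ combines the equations into one. Writing bits as $(1+e_i)/2$ and rescaling gives (9).

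### B.2 The Polynomial Updates

In this appendix, implicit constants are absolute. Let $\tau=c_0/(nK)$, where $c_0>0$ is a sufficiently small rational constant, and put $I=[-4\tau,4\tau]$.

The polynomial $h(z)=(3z-z^3)/2$ is an increasing bijection of $[-1,1]$ with $|h(z)|\ge|z|$. Let $k$ be the least integer with $\Lambda=(3/2)^k\ge\tau^{-3}$, and let $H$ be the $k$-fold iterate of $h$.

If $H(z)\in I$, then all intermediate iterates $y_j$ lie in $I$ and grow in magnitude by a factor of at least $4/3$. Hence $\sum_jy_j^2=O(\tau^2)$, and

$$H'(z)=\Lambda\prod_{j<k}(1-y_j^2)=\Lambda e^{O(\tau^2)},\qquad |z|=O(\tau^4).\tag{10}$$

For $i\in[n]$, define self-maps of $[-1,1]$ by

$$P_i(z)=\tfrac12(z^2-\tau^2)(1+q_iz),\qquad F_i=H\circ P_i .$$

If $F_i(z)\in I$, then (10) and $1+q_iz\ge\frac12$ imply $z=e\tau+O(\tau^3)$ for some sign $e$. At such a point,

$$|P_i'(z)|=\tau\exp\big(eq_i\tau+O(\tau^2)\big).$$

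On each of the intervals $\pm[\tau/2,2\tau]$, the polynomial $P_i$ is monotone and its image contains $H^{-1}(I)$. Thus $F_i$ has exactly two inverse branches $\Gamma_{i,e}:I\to I$, and $\Gamma_{i,e}(0)=e\tau$.

For a word $\mathbf e=(e_1,\dots,e_j)$, put $\Gamma_{\mathbf e}=\Gamma_{1,e_1}\circ\dots\circ\Gamma_{j,e_j}$. With $\lambda=1/(\Lambda\tau)\le\tau^2$, the chain rule gives

$$|\Gamma_{\mathbf e}'|=\lambda^j\Big(1-\tau\sum_{i\le j}e_iq_i+O(n\tau^2)\Big)\quad\text{on }I.\tag{11}$$

Set $\ell_j=\tau\lambda^j$ and $z_{\mathbf e}=\Gamma_{\mathbf e}(0)$, with $z_\emptyset=0$. The two extensions of a word of length $j<n$ have centers $\Gamma_{\mathbf e}(\pm\tau)$. By (11), these lie on opposite sides of $z_{\mathbf e}$, at distances between $0.99\ell_j$ and $1.01\ell_j$ from it. Summing the displacements after the first differing letter shows that distinct centers of length $j\ge1$ are at least $\ell_{j-1}$ apart. We take $c_0$ small enough that $\ell_{j-1}\ge500\ell_j$.

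### B.3 The Game

For $0\le j<n$, define the radii

$$\Delta_j^B=2\ell_j,\qquad \Delta_j^R=\begin{cases}\frac32\ell_j&\text{if }\mathsf Q_{j+1}=\exists,\\[2pt] \frac52\ell_j&\text{if }\mathsf Q_{j+1}=\forall.\end{cases}$$

At the last level, put

$$\Delta_n^B=\ell_n\Big(1-\tau q_0+\frac\tau{2K}\Big),\qquad \Delta_n^R=\Delta_n^B+3\ell_n\Big(1-\tau q_0-\frac\tau{2K}\Big).$$

The game runs as follows.

1. Blue moves with radius $5\tau$.
2. For $j=0,\dots,n$, Red moves with radius $\Delta_j^R$, and then Blue moves with radius $\Delta_j^B$.
3. The maps $F_1,\dots,F_n$ are applied in order, followed by $R(z)=(z^2-\tau^2)(9\tau^2-z^2)$.

Each $F_i$ consists of $k+1$ cubic updates, so the description has polynomial size. The moves total $O(\tau)$ and all updates preserve $[-1,1]$. This is therefore a scalar game.

Put $\gamma=\tau^6$ and fix either $\gamma'=\gamma$ or $\gamma'=-\gamma$. It suffices to show that Blue can force a payoff of at least $\gamma'$ exactly when (9) is true.

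The set $E=\{R\ge\gamma'\}$ consists of two intervals in $I$, with endpoints $\pm\tau(1+O(\tau^2))$ and $\pm3\tau(1+O(\tau^2))$. Blue's winning set at the start of phase 3 is $\bigcup_{|\mathbf e|=n}\Gamma_{\mathbf e}(E)$.

We compute the earlier winning sets backward. A Blue move of radius $\Delta$ *dilates* a winning set $W$ to $W+[-\Delta,\Delta]$. A Red move *erodes* it to $\{z:[z-\Delta,z+\Delta]\subseteq W\}$.

**Claim.** *Before round $j$ of phase 2, the winning set is a union of compact sets $W_{\mathbf e}$ over words of length $j$. Each $W_{\mathbf e}$ lies within $5\ell_j$ of $z_{\mathbf e}$. It is nonempty exactly when (9) holds with its first $j$ variables fixed to $\mathbf e$.*

In both cases below, each dilated set lies within $5\ell_j$ of its center. The separation of the centers then ensures that erosion acts on each set separately.

*Base case: $j=n$.* Let $\Sigma=\sum_ie_iq_i$. By (11), the two intervals of $\Gamma_{\mathbf e}(E)$ enclose a gap of half-length $\ell_n(1-\tau\Sigma+O(n\tau^2))$. Their convex hull has half-length $3\ell_n(1-\tau\Sigma+O(n\tau^2))$. For small $c_0$, both $O(n\tau^2)$ terms have magnitude below $\tau/(4K)$.

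Since $\Sigma-q_0$ is a multiple of $1/K$, dilation by $\Delta_n^B$ closes the gap exactly when $\Sigma\ge q_0$. If the gap stays open, each piece has half-length below $3\ell_n<\Delta_n^R$, and erosion removes it. If the gap closes, the resulting interval has half-length at least $\Delta_n^R$ exactly when $\Sigma\le q_0$. Hence $W_{\mathbf e}$ is nonempty exactly when $\Sigma=q_0$.

*Induction.* Let $\mathbf e$ have length $j<n$. The sets of its two extensions lie within $0.01\ell_j$ of their centers. Dilation of their union by $2\ell_j$ produces:

- the empty set, if both are empty;
- an interval of half-length between $2\ell_j$ and $2.01\ell_j$, if exactly one is nonempty;
- an interval of half-length at least $2.98\ell_j$, if both are nonempty.

Erosion by $\frac32\ell_j$ leaves a nonempty set exactly when at least one of the two is nonempty. Erosion by $\frac52\ell_j$ does so exactly when both are. This proves the claim.

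Finally, $W_\emptyset\subseteq[-5\tau,5\tau]$, so Blue's opening move reaches it whenever it is nonempty. Thus $V\ge\gamma$ if (9) is true, and $V<-\gamma$ otherwise. ∎

## Appendix C. Proof of the Simulation Results

By increasing $\eta$ slightly, we may assume that it is rational and still below $\eta_c$. Fix an amplifier. Put $\kappa=\theta\underline\rho/(5d)$ and $\mathcal U=\mathcal V=\{-1,1\}$.

If all $|c_i|\le\kappa$, then (4) admits

$$\varphi=c_0+c_1\zeta_a(w)+c_2\zeta_b(w)+c_3\xi(x)\zeta_b(w)+c_4u.$$

One step therefore implements

$$a\leftarrow c_0+c_1a+c_2b+c_3ab+c_4s,\tag{12}$$

where the mean Blue action $s$ ranges over $[-1,1]$. Simultaneously, $b$ can undergo any update of the same form, with its own coefficients and the mean Red action.

### C.1 One Instruction

**Lemma 6.** *Consider an instruction $z\mapsto z^+$. Let $\delta>0$ be a rational number below a suitable constant, such that $\delta$ times each coefficient of the instruction has magnitude at most $\kappa$. One can construct in polynomial time $O(\log(1/\delta))$ steps of an $\eta$-noisy game that change $a=\delta z$ to $a=\delta z^+(1+O(\delta))$ whenever $|z^+|\le2$. The implicit constants do not depend on the instruction.*

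*Proof.* Take the least $k$ with $2^{-k}\le\kappa^{15}\delta^4$. We first use (12) to produce exactly $a=2^{-k}\delta z^+$.

For a Blue move, use $a\leftarrow2^{-k}(a+\delta\Delta s)$. For a Red move, use $(a,b)\leftarrow(\kappa a,\kappa\delta\Delta s)$, followed by $a\leftarrow2^{-k}(a+b)/\kappa$.

For $P(z)=\sum_{i=0}^4p_iz^i$, put $\beta_0=\delta$ and $\beta_j=\kappa^{j+1}\delta\beta_{j-1}$. Apply $(a,b)\leftarrow(\kappa a,\beta_0p_4)$, and then

$$(a,b)\leftarrow(\kappa a,\ \kappa ab+\beta_jp_{4-j}),\qquad j=1,\dots,4.$$

This is Horner's rule, and it leaves $b=\kappa^{14}\delta^5P(z)$. Finish with $a\leftarrow2^{-k}\kappa^{-14}\delta^{-4}b$. All coefficients used have magnitude at most $\kappa$.

Now run the amplifier $k$ times. Write $y=\delta z^+$, and let $a_j$ be the register after $j$ runs. Then $a_0=2^{-k}y$ and $a_{j+1}=2a_j(1+O(|a_j|))$. As long as $|a_i|\le2^{i-k+1}|y|$, the relative errors sum to $O(|y|)=O(\delta)$. For small $\delta$, this maintains the bound by induction and gives $a_k=y(1+O(\delta))$. ∎

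### C.2 Proof of Lemma 4

Apply Lemma 6 to $h(z)=(3z-z^3)/2$, with a constant $\delta=a_*\le\kappa/2$ so small that the relative error is at most $0.01$. In the variable $z=a/a_*$, the resulting block preserves signs on $[-1.1,1.1]$ and maps this interval into itself.

For $|z|\le\frac12$, we have $|h(z)|\ge\frac{11}8|z|$, so the block multiplies $|z|$ by at least $4/3$. For $\frac12\le|z|\le1.1$, we have $|h(z)|\ge\frac{11}{16}$, so its output has magnitude at least $\frac12$. Iteration proves the lemma. ∎

### C.3 Proof of Proposition 2

Suppose the scalar game has $n_0$ instructions. Let the integer $K_0\ge1$ bound the magnitudes of all coefficients and of all derivatives $P'$ on $[-2,2]$. Choose

$$\delta=\frac{\delta_1\gamma}{n_0K_0^{n_0}},$$

where $\delta_1$ is a small rational constant. This number has polynomial bit length. Start from uniform mean-fields and simulate each instruction by Lemma 6.

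Fix any sequence of moves $s$. Let $\epsilon_i$ be the distance between $a/\delta$ and the exact $z$ after $i$ instructions. Exact plays remain in $[-1,1]$, so

$$\epsilon_{i+1}\le K_0\epsilon_i+O(\delta)\qquad\text{whenever }K_0\epsilon_i\le1.$$

Induction gives $\epsilon_i=O(\delta\,iK_0^{i-1})$. For small $\delta_1$, the condition $K_0\epsilon_i\le1$ holds throughout, the final error is at most $\gamma/2$, and the final register satisfies $|a|\le2\delta\le a_*$.

Append $\lceil\log_{4/3}(2a_*/(\delta\gamma))\rceil$ copies of the block from Lemma 4. Use the terminal reward $\rho a$, which corresponds to $\bar r_T=\rho\zeta_a$. Every play with scalar payoff at least $\gamma$ now earns at least $c_*$. Every play with scalar payoff at most $-\gamma$ earns at most $-c_*$.

At each step, the actions of at most one team matter, and only through $s$. The lower and upper values are therefore the same nested optimization over the moves of the scalar game. The two claimed bounds follow. ∎
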